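# Separation Across Terminals in Planar Fading Networks: The Worst-Case Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Separating a wireless network into layers and fading states leaves a power allocation problem that couples all terminals. This paper determines, up to a subpolynomial factor, the worst-case cost of separating that problem into pieces of diameter $r$, for planar networks with bounded interference range and independent Rayleigh fading. Two relative costs are considered: the loss from using only local channel state information, and the duality gap of price-based decomposition. A standard partition makes both $O(1/r)$. For every signal-to-noise ratio we construct a periodic network, with a designed interference graph and a large constant density of links, in which suitable link prices make both costs at least $r^{-1-o(1)}$. On a line, with prices of the same dynamic range, the first cost is superpolynomially small and the second is zero. The construction uses secret sharing to hide a collective decision from the fading.**

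***Index Terms*—Decentralized power control, duality gap, fading, secret sharing, wireless networking.**

## I. Introduction

A separation principle allows the parts of a system to be designed one at a time. Ribeiro and Giannakis [1] proved two such principles for wireless networks with continuous fading, one for layers and one for fading states. They identified the remaining obstacle as the joint optimization of the physical layer across terminals. This paper asks how much fading helps with that obstacle.

### A. Related Work

Cutting a planar network into squares of side $r$ and silencing their borders loses a fraction $O(1/r)$ of the optimum. This shifting method [2], [3] is familiar in wireless scheduling [4] and makes no use of fading.

There are good reasons to expect more from a random channel. The cost of local information was studied for chains of agents in [5]. Gamarnik, Goldberg, and Weber [6] showed that sufficiently strong randomness in the rewards makes optimal decisions exponentially insensitive to distant data.

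In the plane, even weak randomness matters. A region of side $L$ can enforce a collective decision with strength at most of order $L$, and the random preferences of its $L^2$ sites also add up to order $L$. This is the phenomenon predicted by Imry and Ma [7], proved for spatial averages by Aizenman and Wehr [8], and quantified in [9]. It yields exponential decay of correlations in the planar random-field Ising model [10], [11]. It has also been studied for the hard-core model [12], which underlies conflict-graph scheduling.

These results suggest that fading might improve the exponent in $O(1/r)$ for every planar network. We prove that it does not. To our knowledge, no matching lower bound was available under a fixed, independent, continuous fading law.

The proof borrows several tools: Shamir's secret sharing [13] and its error-correcting property [14], circuits that resist probing [15], hierarchical simulation in the manner of Gács [16], flipping the disorder together with the configuration [17], and Chatterjee's method for bounding fluctuations from below [18]. The step that joins them is Lemma 4, which turns secrecy against a few probes into a bound on the effect of fading on an optimal value.

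### B. Organization and Contributions

Section II defines two forms of separation across terminals. Section III states the main result, Theorem 1, which has two parts.

*Separation by local information.* In the worst case over planar networks and prices, coming within a fraction $\epsilon$ of the optimum requires channel knowledge out to distance $\epsilon^{-1+o(1)}$. This holds even if every terminal knows the topology and all prices.

*Separation by prices.* The worst-case relative duality gap of a decomposition into subproblems of diameter $r$ is $r^{-1+o(1)}$. This holds even if the prices exchanged between subproblems are nonlinear and depend on the entire fading state.

Section IV constructs the network and states its properties. Section V derives Theorem 1 from them. They are proved in Section VI and the Appendix.

## II. Problem Formulation

Links are assigned to the cells of $\mathbb Z^2$, with a bounded number in each cell. Distance is measured in the maximum norm. Link $i$ transmits with power $p_i\in[0,1]$. Its receiver also hears the transmitters of a set $n(i)$ of other links, all within distance one. With single-user detection its rate is $\log(1+\gamma_i)$, where

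$$\gamma_i=\frac{S\,h_{ii}\,p_i}{1+S\sum_{j\in n(i)}h_{ji}\,p_j}.$$

Here $S>0$ is the signal-to-noise ratio, and the gains are independent exponential variables of mean one. For prices $\lambda_i\ge0$, finitely many of them nonzero, define

$$R(\boldsymbol h,\boldsymbol p)=\sum_i\lambda_i\log(1+\gamma_i),\qquad \mathsf P=\mathbb E\max_{\boldsymbol p}R(\boldsymbol h,\boldsymbol p).$$

This is the physical layer problem of [1, Theorems 3 and 4] with one tone and no power cost.

### A. Two Forms of Separation

A policy is *$r$-local* if each $p_i$ depends only on a shared random seed and the gains into receivers within distance $r$ of link $i$. Its dependence on the topology and prices is unrestricted. Let $\mathsf P_r$ be the supremum of $\mathbb E R$ over these policies. They include every algorithm that runs $r$ rounds of message exchange between neighboring cells per fading state.

A *window* $Q$ is an $r\times r$ square of cells, and $\boldsymbol p_Q$ denotes its powers. Define

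$$\mathsf D_r=\mathbb E\,\inf\Big\{\sum_Q\sup f_Q\;:\;\sum_Q f_Q(\boldsymbol p_Q)=R(\boldsymbol h,\boldsymbol p)\ \text{ for all }\boldsymbol p\Big\},\tag{1}$$

where finitely many $f_Q$ are nonzero and all may depend on $\boldsymbol h$. Giving each window a copy of its powers and dualizing the agreement constraints produces a decomposition of this kind. Definition (1) also admits nonlinear prices, as is usual for graphical models [19].

Unnamed constants below may depend on $S$ and on the number of links per cell.

## III. The Cost of Separation Across Terminals

Two elementary propositions put the main result in context. The first is the shifting argument of [2], [3].

**Proposition 1:** For $r\ge3$, we have $\mathsf P_r\le\mathsf P\le\mathsf D_r\le(1-2/r)^{-2}\,\mathsf P_r$.

*Proof:* Only the last inequality needs an argument. Let $R_Q$ be the part of $R$ earned by links in $Q$ off its border. The functions $R_Q/(r-2)^2$ are feasible in (1). For each of the $r^2$ grid tilings by windows, silence the borders and maximize $R_Q$ in each tile. This policy is $r$-local, and silencing the border does not reduce $\max R_Q$. Summing over tilings gives $r^2\mathsf P_r\ge\mathbb E\sum_Q\max R_Q\ge(r-2)^2\mathsf D_r$. ∎

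**Proposition 2:** Suppose that all links lie in one row of cells and that the nonzero prices lie in $[1,\Lambda]$. For $r\ge3$, we have $\mathsf D_r=\mathsf P$ and $\mathsf P-\mathsf P_r\le C\exp(-cr\Lambda^{-C})\,\mathsf P$.

*Proof:* Let $R_t$ be the reward of cell $t$. Let $V_t$ be the maximum of $\sum_{s\le t}R_s$ given the powers in cells $t$ and $t+1$. Each function $R_t+V_{t-1}-V_t$ involves three cells and has maximum zero. Their sum is $R-\max R$, so $\mathsf D_r=\mathsf P$.

Keep unpriced links silent. Call a cell *frozen* if each of its priced links has direct gain in $[1,2]$, incoming gains at most $2$, and outgoing cross gains at most $c_0/\Lambda$. For small $c_0$, these links have $\partial R/\partial p_i>0$ everywhere, so they use full power. The maximization therefore splits at any two adjacent frozen cells.

Such a pair has probability at least $c\Lambda^{-C}$, independently for pairs spaced four cells apart. A link that sees one on each side can compute its power in the lexicographically first maximizer. This fails with probability at most $C\exp(-cr\Lambda^{-C})$. The Cauchy–Schwarz inequality and $\mathsf P\ge c\sum_i\lambda_i$ complete the proof. ∎

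In the plane the situation is different.

**Theorem 1:** For every $S>0$ there are a periodic network, of the kind described in Section II, and a constant $C$ with the following property. Put

$$\varphi(r)=\exp\big(C\sqrt{\log r}\,\log\log r\big).$$

For every $r\ge3$ there is a nonzero price vector, with nonzero entries within a factor $\varphi(r)$ of one another, such that

$$\frac{\mathsf P-\mathsf P_r}{\mathsf P}\ge\frac1{r\,\varphi(r)},\qquad\frac{\mathsf D_r-\mathsf P}{\mathsf P}\ge\frac1{r\,\varphi(r)}.\tag{2}$$

Since $\varphi(r)=r^{o(1)}$, both bounds match Proposition 1 in the exponent. With prices of the same dynamic range, Proposition 2 bounds the relative loss on a line by $\exp(-r^{1-o(1)})$.

## IV. A Network of Rigid Blocks

We will build arbitrarily large blocks that act as single variables with values in $G=\mathbb F_2^2$. Write $g=(g^1,g^2)$ for an element of $G$, and fix $\eta=10^{-3}$. The following notion measures how strongly the fading favors one value over another.

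**Definition 1 (Flip Cost):** Let a finite $\mathbb F_2$-vector space $H$ act on a set. A *table* is a random bounded function $\Phi$ on that set such that $\Phi(\cdot+s)$ has the law of $\Phi$ for every $s\in H$. Its *flip cost* is the supremum of

$$\Big\|\sup_a[\Phi(a+s)+\Psi(a)]-\sup_a[\Phi(a)+\Psi(a)]\Big\|_{L^2}$$

over $s\in H$ and deterministic functions $\Psi$ with finite supremum. The value $\Psi(a)=-\infty$ is allowed.

All tables below depend continuously, in the supremum norm, on finitely many gains. The suprema are therefore measurable.

### A. Cells

Fix a large integer $K$. Each cell $v$ contains four groups $(v,g)$, $g\in G$, of $K$ links each. A receiver in one group hears all transmitters of the other three.

For each pair $(u,v)$ of horizontally or vertically adjacent cells and each $A,B\subseteq G$, cell $u$ also contains a group of $K$ *probe* links. Their receivers hear the groups $(u,g)$ with $g\notin A$ and the groups $(v,g)$ with $g\notin B$. Probes interfere with nobody, so we may keep them at full power. This defines the periodic network.

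The *state* $x\in[0,1]^{G\times K}$ of a cell lists the powers of its four groups. The space $G$ acts on states by translating the group index. Given a small $\theta>0$, call $x$ *pure with value $g$* if group $g$ has total power at least $(1-\theta)K$ and the other three together have total power at most $\theta$.

Put $\mu_1=\mathbb E\log(1+Sh)$ and $\mu_2=\mathbb E[Sh/(1+Sh)]$. Let $U_v(x)$ be the total rate of the four groups divided by $\mu_1K$, and let

$$T_{v,g}(x)=\frac1{\mu_2K}\sum_{i\in(v,g)}\frac{\gamma_i}{1+\gamma_i}.$$

A *label* is a solvable equation $\alpha\cdot g+\beta\cdot g'=b$, with $\alpha,\beta\in G$ and $b\in\mathbb F_2$. For a labeled pair of adjacent cells, take the two probe groups with

$$A=\{g:\alpha\cdot g=j\},\qquad B=\{g':\beta\cdot g'=j+b\},\qquad j\in\mathbb F_2.$$

Let $W(x,x')$ be their total rate divided by $\mu_1K$. By symmetry of the gains, $U_v$ is a table for $G$, and $W$ is a table for $\{(g,g'):\alpha\cdot g+\beta\cdot g'=0\}$.

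**Lemma 1:** There are $\theta,\Gamma\in(0,1/2)$, depending only on $S$, such that the following hold for every $\sigma>0$ and all sufficiently large $K$.

(a) The flip costs of $U_v$ and $W$ are at most $\sigma$.

(b) With probability at least $1-\sigma$, every state that is not pure has $U_v(x)\le\max U_v-\Gamma$.

(c) There is $Z\ge0$, a function of the gains that determine $W$, with $\mathbb EZ^2\le\sigma^2$ and $0\le W\le2+Z$. On pure states, $W$ is within $\eta+Z$ of the indicator that their values satisfy the label.

(d) With probability at least $1-\sigma$, all $T_{v,g}$ are at most $2$, and $|T_{v,g}(x)-\mathbb 1\{g=g'\}|\le\eta$ whenever $x$ is pure with value $g'$.

### B. Circuits

A *circuit* is a finite subgraph of the square grid with labeled edges. For an assignment $y$ of elements of $G$ to its vertices, $\operatorname{viol}(y)$ is the number of violated labels.

**Lemma 2:** There is an absolute constant $C_1\ge4$ with the following property. Let $q=2^\rho\ge8$, and let $n\ge q^2$ be a power of four. There is a circuit in a square of side $\ell\le C_1nq\rho$, with $b=0$ in every label, that has:

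- $nq/4$ *port* vertices on each side, at matching positions on opposite sides;
- $n^2q$ further *marked* vertices;
- a set of at most $C_1n^2q\rho^2$ *exposed* vertices and edges.

It satisfies two conditions.

(i) *Robustness.* For every $y$ there is $g\in G$ such that the fraction of ports on each side with $y_v\ne g$, and the fraction of marked vertices with $y_v^1\ne g^1$, are at most $C_1\operatorname{viol}(y)/(nq)$.

(ii) *Secrecy.* Let $g\in G$, and choose at most $q/8$ unexposed vertices and edges. Some assignment with no violations equals $g$ at the ports, equals $(g^1,0)$ at the marked vertices, and vanishes at the chosen vertices and the endpoints of the chosen edges.

### C. Blocks

For a large constant $k_0$, set $t_k=k+k_0$, $\delta_k=t_k^{-2}$, and $n_k=4^{t_k}$. Let $q_k=2^{\rho_k}$ be the power of two in $[t_k^{10},2t_k^{10})$. Let $\mathcal G_k$ be the corresponding circuit of Lemma 2, with side $\ell_k$. Define

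$$J_0=\frac{\Gamma}{13},\quad J_{k+1}=\frac{\delta_kn_kq_k}{52C_1}J_k,\qquad \nu_0=2\sigma,\quad\nu_{k+1}=7C_1\rho_kn_k\sqrt{q_k}\,\nu_k,$$

and put $\varepsilon_k=\nu_k/J_k$ and $\eta_k=\sum_{j<k}\delta_j$.

We have $\varepsilon_{k+1}/\varepsilon_k=364C_1^2\rho_kt_k^2/\sqrt{q_k}$. Hence $k_0$ can be chosen so that, for all $k$,

$$\eta_k\le\eta,\quad n_k\ge q_k^2,\quad\delta_kn_kq_k\ge64C_1,\quad t_k^{-4}\le\varepsilon_{k+1}/\varepsilon_k\le t_k^{-2}.\tag{3}$$

The constant $\sigma$ is chosen after $k_0$, and $K$ after $\sigma$. Since $\varepsilon_k\le\varepsilon_0/(k!)^2$, a small $\sigma$ makes all $\varepsilon_k$ small.

A *level-0 block* is one cell with reward $U_v$. That cell is marked and is the port on all four sides.

Suppose that level-$k$ blocks have side $L_k$, have $m_k$ port cells per side, and have $w_k$ marked cells. For a circuit $\mathcal C$, form $\mathcal C[k]$ by replacing each vertex with a level-$k$ block and each edge $e$ with a *bond*

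$$B_e=\frac{J_k}{m_k}\sum W.$$

The sum runs over the $m_k$ pairs of facing port cells, each given the label of $e$. The reward of $\mathcal C[k]$ is the sum of its block rewards and bonds. It is a weighted sum rate in our network. Its terms are independent because they involve different receivers.

The *level-$(k+1)$ block* is $\mathcal G_k[k]$. Its ports on a side are the outward-facing port cells of the port sub-blocks on that side. Its marked cells are the marked cells of its marked sub-blocks. Thus $L_{k+1}=\ell_kL_k$, $m_{k+1}=n_kq_km_k/4$, and $w_{k+1}=n_k^2q_kw_k$. For $k\ge2$ it follows that

$$\log L_k=\Theta(k^2),\quad L_k\le e^{O(k)}L_{k-1},\quad \min\Big\{\frac{J_k}{L_k},\frac{\sqrt{w_k}}{L_k},\frac{J_k}{m_k}\Big\}\ge e^{-O(k\log k)}.\tag{4}$$

The recursions also give, for all $k$,

$$J_k\le m_k,\qquad \sqrt2\,\sigma J_k/\sqrt{m_k}\le\nu_k.\tag{5}$$

The *visible state* $a$ of a block lists the states of its port cells and marked cells. Let $\Phi(a)$ be the largest block reward consistent with $a$. For $k\ge1$, let $g\in G$ act on $a$ by adding $g$ at the ports and $(g^1,0)$ at the marked cells. For $k=0$, use the action on cell states.

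A level-$k$ block is *clean with value $g$* if both of the following hold:

- On each side, at least a fraction $1-\eta_k$ of the port cells are pure with value $g$.
- At least a fraction $1-\eta_k$ of the marked cells are pure with a value whose first coordinate is $g^1$.

Thus $a$ is clean with value $0$ exactly when $a+g$ is clean with value $g$. A block is *good* if every $a$ that is not clean has $\Phi(a)\le\max\Phi-13J_k$. Cleanliness is a property of the powers, while goodness is a property of the fading.

**Theorem 2 (Rigid Blocks):** If $\sigma$ is sufficiently small, then at every level $k$ the function $\Phi$ is a table for $G$ with flip cost at most $\nu_k$. Moreover, the block is good with probability at least $1-\varepsilon_k$.

Call a bond *regular* if its $m_k$ variables $Z$ have average at most $\eta$. For $\sigma\le\eta/2$, Chebyshev's inequality and (5) show that this fails with probability at most $2\varepsilon_k^2/\eta^2$. By Lemma 1(c), a regular bond takes values in $[0,3J_k]$. Between clean blocks, at most a fraction $2\eta$ of the port pairs are exceptional, so a regular bond obeys

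$$\big|B_e-J_k\mathbb 1\{\text{the block values satisfy }e\}\big|\le6\eta J_k.\tag{6}$$

**Lemma 3:** Suppose that the level-$k$ function $\Phi$ is a table with flip cost at most $\nu_k$. Let $\mathcal C$ have $N$ vertices. Let $M(y)$ be the largest reward of $\mathcal C[k]$ when each block $v$ is clean with value $y_v$. There are random variables $F^*$ and $E_y\ge0$, with $\|E_y\|_{L^2}\le12N\nu_k$, such that whenever all bonds are regular, every $y$ satisfies

$$F^*-E_y-(1+12\eta)J_k\operatorname{viol}(y)\le M(y)\le F^*-(1-12\eta)J_k\operatorname{viol}(y).\tag{7}$$

We postpone the proofs of these statements and first derive the main result.

## V. Proof of Theorem 1

Let $k\ge2$ be minimal with $L_k\ge3r$, and drop the subscript $k$. We price two structures on disjoint sets of cells, one for each inequality in (2). They do not interact, so the maximum of $R$ is the sum of their maxima.

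### A. Separation by Local Information

The first structure is one level-$k$ block. We show that every $r$-local policy has expected loss at least $c\min\{J,\sqrt w\}$ on it. Fix the seed.

If the policy fails to be clean with probability at least $1/10$, then Theorem 2 shows that it loses $13J$ with probability at least $1/20$. Assume otherwise.

The powers at the west ports and the east ports depend on disjoint sets of gains, so they are independent. With probability at least $9/10$ the two sides indicate a common value. By independence, the west side indicates one fixed value $g$ with probability at least $9/10$. The policy is therefore clean with value $g$ with probability at least $4/5$.

Let $g'=g+(1,0)$. Let $\Delta$ be the best clean reward with value $g'$ minus the best clean reward with value $g$. Since $\Phi$ is a table, $\Delta$ has a symmetric law, and $\Pr(\Delta\ge0)\ge1/2$.

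We now perturb the fading, following [18]. In every marked cell, take the two groups whose index has the same first coordinate as $g'$. Multiply their direct gains by $e^\tau$, where $\tau=1/(20\sqrt{Kw})$. The relative entropy of this change is

$$2Kw(e^\tau-1-\tau)\le2Kw\tau^2.$$

By Pinsker's inequality, the two fading laws are within $1/20$ in total variation.

A perturbed link gains a rate between $\tau\gamma_i/(1+\gamma_i)$ and twice that amount. Let $T$ be the sum of $T_{v,\cdot}$ over the perturbed groups. The reward of any configuration then grows by an amount between $\tau\mu_2T/\mu_1$ and $2\tau\mu_2T/\mu_1$.

For small $\sigma$, Markov's inequality shows that with probability at least $19/20$, Lemma 1(d) fails in at most $\eta\mu_2w$ marked cells. Each such cell contributes at most $2/\mu_2$ to $T$. On this event:

- Every clean configuration with value $g'$ has $T\ge(1-2\eta)(1-\eta)w$.
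- Every clean configuration with value $g$ has $T\le(2\eta+4\eta+2\eta)w$.

The perturbation therefore increases $\Delta$ by at least $d=\tau\mu_2w/(2\mu_1)=c\sqrt w$. Returning to the original law gives

$$\Pr(\Delta\ge d)\ge\tfrac12-\tfrac1{20}-\tfrac1{20}=\tfrac25.$$

With probability at least $1/5$, the policy is clean with value $g$ while $\Delta\ge d$. It then loses at least $d$, which proves the claim.

### B. Separation by Prices

Let $\mathcal C$ be the cycle of eight boundary vertices of a $3\times3$ grid. Let $u$ be a corner, with neighbors $v$ and $v'$. The edge $e=uv$ requires unequal first coordinates, and the other seven edges require equal first coordinates. The second structure is $\mathcal C[k]$. In this subsection $R$ denotes its reward.

Every assignment violates an edge. The constant assignments $y\equiv(0,0)$ and $y'\equiv(1,0)$ violate only $e$. For small $\sigma$, with probability at least $1/2$, all eight blocks are good, all bonds are regular, and $E_y,E_{y'}\le\eta J$. Work on this event.

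Replacing a good block that is not clean by its own maximizer gains at least $13J$ inside the block and loses at most $12J$ on bonds. Hence every maximizer of $R$ is clean in all blocks. Let $x$ and $x'$ attain $M(y)$ and $M(y')$. By (7),

$$R(x),\,R(x')\ge\max R-25\eta J.\tag{8}$$

Take any decomposition in (1). Fix all powers other than the cell states of the eight blocks at optimal values, and subtract the resulting constant reward of the first structure. Since $r\le L$, the blocks met by any window lie in one of the four $2\times2$ corner squares of the grid. Collecting terms gives $R=f_1+f_2+f_3+f_4$, with one function per corner square. Neither step increases the sum of suprema relative to the optimum.

Let $f_1$ belong to the square containing $u,v,v'$. Write $\xi$ and $\zeta$ for the restrictions of $x$ to the blocks $\{u,v'\}$ and $v$, and define $\xi',\zeta'$ likewise from $x'$. With the other blocks fixed, put

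$$\square f=f(\xi,\zeta')+f(\xi',\zeta)-f(\xi,\zeta)-f(\xi',\zeta').$$

None of $f_2,f_3,f_4$ depends on both arguments, and the only term of $R$ that does is $B_e$. By (6),

$$\square f_1=\square B_e\ge2(1-12\eta)J.$$

Now $2\sup f_1\ge f_1(x)+f_1(x')+\square f_1$, and $2\sup f_i\ge f_i(x)+f_i(x')$ for the other three functions. With (8) this yields

$$\sum_i\sup f_i\ge\max R+(1-37\eta)J.$$

The gap is nonnegative for every fading state, so $\mathsf D_r-\mathsf P\ge J/4$.

### C. Completion of the Proof

Since $J_j\le m_j$ at all levels, the two structures have $\mathsf P=O(L^2)$. By (4) and the choice of $k$, we have $k=O(\sqrt{\log r})$ and $L\le re^{O(k)}$. Both relative gaps are therefore at least

$$c\min\{J,\sqrt w\}/L^2\ge r^{-1}e^{-O(k\log k)}.$$

The nonzero prices are $1/(\mu_1K)$ times either $1$ or $J_j/m_j$ with $j\le k$. By (4), their ratios are at most $e^{O(k\log k)}$. This proves Theorem 1. ∎

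## VI. Hiding a Decision from the Fading

### A. Flip Costs of Composite Systems

Let $\Phi_1,\dots,\Phi_m$ be independent tables with flip costs at most $\nu$, for spaces $H_i$ with at most $16$ elements. For $s\in H=\prod_iH_i$, define

$$F(s)=\sup_\omega\Big[\sum_i\Phi_i\big(a_i(\omega)+s_i\big)+\Psi(\omega)\Big].\tag{9}$$

The index set, the maps $a_i$, and the function $\Psi$ are deterministic, and $\sup\Psi$ is finite. Conditionally on the other tables, changing one coordinate $s_i$ is a flip in the sense of Definition 1.

**Lemma 4:** (i) For every fixed $s'$, we have $\|\max_sF(s)-F(s')\|_{L^2}\le4m\nu$.

(ii) Let $z\in H$ and let $\mathcal E$ be a set of indices. Suppose that for every set of at most $d$ indices outside $\mathcal E$, some $z'\in H$ vanishes on those indices and satisfies $F(\cdot+z')=F(\cdot+z)$ identically. Then

$$\|F(z)-F(0)\|_{L^2}^2\le2\nu^2\big(|\mathcal E|+m/d\big).$$

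In particular, the bound $2m\nu^2$ holds for every $z$.

*Proof:* Shifts preserve the joint law of the tables, so in (i) we may take $s'=0$. Let $F_i$ be the maximum of $F$ over $s_1,\dots,s_i$, with the other coordinates zero. Absorb $s_1,\dots,s_{i-1}$ into $\omega$ and condition on all tables except $\Phi_i$. Then $F_i-F_{i-1}$ is a maximum of at most $16$ flip differences, so its $L^2$ norm is at most $4\nu$. Summing over $i$ proves (i).

For (ii), expand $F=\sum_\chi\hat F(\chi)\chi$ in the characters of $H$. The *support* of $\chi$ is the set of coordinates on which it is nontrivial. For uniform $s$,

$$\mathbb E_s\big(F(s+z)-F(s)\big)^2=4\sum_{\chi(z)=-1}\hat F(\chi)^2.\tag{10}$$

Suppose that $\hat F(\chi)\ne0$ and that the support of $\chi$ consists of at most $d$ indices outside $\mathcal E$. The hypothesis gives $\chi(z)=\chi(z')=1$. Thus every character contributing to (10) has a support that meets $\mathcal E$ or has more than $d$ elements.

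Let $I_i$ be the sum of $\hat F(\chi)^2$ over characters whose support contains $i$. Then (10) is at most

$$4\sum_{i\in\mathcal E}I_i+\frac4d\sum_iI_i.$$

Now $2I_i$ is the mean squared change in $F$ when $s_i$ is resampled, so $\mathbb EI_i\le\nu^2/2$. For each fixed $s$, the difference $F(s+z)-F(s)$ has the law of $F(z)-F(0)$. This proves the bound. For the last statement, let $\mathcal E$ contain all indices and let $d\to\infty$. ∎

A level-$k$ bond is a table for the space $H_e$ of solutions of its label with $b=0$. By Lemma 4(ii) and (5), its flip cost is at most $\sqrt{2m_k}\,\sigma J_k/m_k\le\nu_k$.

*Proof (of Lemma 3):* For each edge $e=uv$, fix a pair $o_e\in G^2$ satisfying its label. Let

$$F(s)=\sup\Big[\sum_v\Phi_v(a_v+s_v)+\sum_{e=uv}B_e\big((a_u,a_v)+o_e+s_e\big)\Big],$$

where each $a_v$ ranges over visible states that are clean with value $0$. This has the form (9) with at most $3N$ tables.

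Given $y$, define $s(y)$ as follows. Put $s_v=y_v$. On satisfied edges put $s_e=(y_u,y_v)+o_e$, and on violated edges put $s_e=0$. The expressions maximized in $M(y)$ and $F(s(y))$ then differ only on violated edges. By (6), each such edge makes the former smaller by an amount in $[(1-12\eta)J_k,(1+12\eta)J_k]$.

Set $F^*=\max_sF(s)$ and $E_y=F^*-F(s(y))$. Lemma 4(i) gives the bound on $E_y$. ∎

### B. Induction Over Levels

*Proof (of Theorem 2):* Level $0$ is Lemma 1(a) and (b). Assume the statement at level $k$, and omit that subscript.

*Flip cost.* Let $\Psi$ be a function of the visible state of the level-$(k+1)$ block. Form (9) from its sub-block tables and bonds, with $\omega=(a_v)$. There are at most $3\ell^2$ tables.

Let $z$ be an assignment supplied by Lemma 2(ii) for $g$. It defines an element of $H$, with coordinates $z_v$ at vertices and $(z_u,z_v)$ at edges. The substitution $a_v\mapsto a_v+z_v$ adds $g$ to the visible state of the large block. So shifting all tables by $z$ turns the level-$(k+1)$ function $\Phi$ into $\Phi(\cdot+g)$, which proves that it is a table.

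The same substitution shows that $F(s+z)$ equals $F(s)$ with $\Psi$ replaced by $\Psi(\cdot+g)$. It is therefore the same for all such $z$. By secrecy, Lemma 4(ii) applies with $d=q/8$ and with $\mathcal E$ the exposed set. The squared flip cost is at most

$$2\nu^2\big(C_1n^2q\rho^2+24\ell^2/q\big)\le49C_1^2n^2q\rho^2\nu^2=\nu_{k+1}^2.$$

*Goodness.* Let $N\le\ell^2$ be the number of vertices of $\mathcal G_k$. Consider the event that:

- at most one sub-block is not good;
- all bonds are regular;
- for every vertex $u$, the variable $E_0$ of Lemma 3 for $\mathcal G_k-u$ is at most $J$.

Its complement has probability at most

$$N^2\varepsilon^2+4N\varepsilon^2/\eta^2+144N^3\varepsilon^2.$$

We have $N=e^{O(k+1)}$, $\varepsilon_k\le\varepsilon_0/(k!)^2$, and $\varepsilon_{k+1}\ge t_k^{-4}\varepsilon_k$. A single sufficiently small choice of $\sigma$ thus makes this probability at most $\varepsilon_{k+1}$ for every $k$.

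On the event, let $u$ be the exceptional sub-block, or any sub-block if there is none. Let $R$ be the reward of the large block, and let primes refer to $\mathcal G_k-u$.

Take any configuration $x$. Let $A$ be the set of sub-blocks other than $u$ that are not clean. Replace each by its own maximizer, which is clean. Each replacement gains at least $13J-12J=J$. If $y$ lists the resulting values, then (7) gives

$$R'(x)+J|A|\le M'(y)\le M'(0)+J-\tfrac J2\operatorname{viol}'(y).$$

We also have

$$R(x)\le R'(x)+\max\Phi_u+12J,\qquad \max R\ge M'(0)+\max\Phi_u.$$

Extend $y$ by $y_u=0$, which adds at most four violations, and put $X=|A|+1+\operatorname{viol}(y)$. Combining these inequalities yields

$$\max R-R(x)\ge JX/2-16J.\tag{11}$$

Suppose that $X\le\delta nq/C_1$, and take $g$ from Lemma 2(i). Consider the port sub-blocks on one side, or the marked sub-blocks. At most a fraction $\delta$ of them disagree with $g$ in the sense of that lemma or belong to $A\cup\{u\}$. The rest are clean in $x$ and agree with $g$. Hence $x$ is clean at level $k+1$.

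Consequently, any $x$ that is not clean has $X>\delta nq/C_1$. By (3) and (11), it falls short of $\max R$ by at least $J\delta nq/(4C_1)=13J_{k+1}$. ∎

### C. The Secret-Sharing Circuit

We use the following fact [20]. There is an absolute $c_*>0$ such that, for every perfect square $n$, some $8$-regular multigraph on $n$ vertices has at least $c_*|U|$ edges leaving every vertex set $U$ with $|U|\le n/2$. Fix such an expander and discard its loops.

*Proof (of Lemma 2):* Identify $\mathbb F_q$ with $\mathbb F_2^\rho$, and $G$ with a subspace of it. A *sharing* of $g$ lists the values, at the $q-1$ nonzero points, of a polynomial $f$ with degree at most $q/2$ and $f(0)=g$. Sharings of different elements differ in at least $q/2-1\ge q/4$ places. By interpolation, every $g$ has a sharing that vanishes at any prescribed $q/2$ places.

A *wire* is a grid path whose vertices each store one bit in one of their two coordinates, with edges requiring equality of these bits. Two wires can cross at a vertex by using different coordinates.

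*Modules.* Each expander vertex becomes a rectangular module. Place $n/4$ modules along each side of the square, at matching positions. We describe one on the top side.

Its columns are vertical wires stored in first coordinates. Its top row contains $q$ ports. Each port heads one column, and a horizontal edge copies its second coordinate to the head of the next column. For each incident expander edge there are also $(q-1)\rho$ *share columns*. This makes at most $9q\rho$ columns.

Call a vector of column bits *valid with secret $g$* if every port's two columns spell $g$ and the columns of every expander edge form a sharing of $g$. The valid vectors form a binary linear code. Describe it by $9q\rho$ parity checks, padding with trivial checks if necessary.

Below the top row, devote one row to each check, and repeat the whole list $q$ times. In a check row, the second coordinate of a vertex stores the sum of the checked bits to its left. Horizontal edges enforce these partial sums. Edges to two extra end vertices require the initial and final sums to vanish. All these equations are labels with $b=0$.

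Finally, extend all columns through $n$ rows without checks. In those rows, mark the vertices of each port's first column. The port columns end there.

*Routing.* Join corresponding share columns of adjacent modules through the central square. There are at most $4nq\rho$ such wires. Give each its own concentric square ring. Its two ends run straight inward to that ring, and it follows the ring between them. If the modules are farther from the corners than the number of rings, distinct wires meet only in perpendicular crossings. The modules have depth $1+9q^2\rho+n$, so the total side is $O(nq\rho)$.

*Secrecy.* Expose the top rows, the check rows, the port columns, and all edges touching them. Their number is $O(nq^3\rho^2+n^2q)=O(n^2q\rho^2)$.

An unexposed vertex stores at most two share bits and nothing else. The elements chosen in (ii) therefore involve at most $q/2$ share bits. For each expander edge, take a sharing of $g$ that vanishes at the places involved. Put $g$ at the ports, fill in the wires and partial sums, and set unused coordinates to zero. This proves (ii).

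*Robustness.* Let $V=\operatorname{viol}(y)$. Call a module *spoiled* if each of its $q$ repetitions contains a violated edge. At most $V/q$ modules are spoiled. In every other module, select a repetition without violations. Its column bits are valid and define the module's secret. Assign arbitrary secrets to spoiled modules.

If an expander edge joins unspoiled modules with different secrets, then at least $q/4$ of its wires contain a violation. Wires are edge-disjoint. Hence at most $4V/q+8V/q$ expander edges join different secrets.

Let $g$ be the most common secret. Every other secret occupies at most $n/2$ modules. By expansion, at most $24V/(c_*q)$ modules have a secret other than $g$. These modules and the spoiled ones contain $O(V)$ ports and $O(V)$ marked columns.

In any remaining module, a wrong port requires a violation on its own two columns or the edge joining them. A column containing a wrong marked vertex requires a violation on that column. So in total $O(V)$ ports are wrong, and $O(V)$ of the $nq$ marked columns contain an error. This proves (i). ∎

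## VII. Concluding Remarks

Continuous fading permits exact separation into layers and fading states [1]. On a line, with prices of moderate dynamic range, it also permits nearly exact separation across terminals. In the plane, the worst-case cost of this last separation is $r^{-1+o(1)}$, whether terminals coordinate through local channel knowledge or through prices. Partitioning the network into squares therefore has the best possible exponent, and a faster guarantee needs further assumptions on the interference graph or the prices.

Theorem 1 is a worst-case statement. Its interference graph is designed rather than determined by path loss, its density is a very large constant, and its prices are nonuniform. It is consistent with the results on spatial averages in [8], [9], because the marked cells that display the collective decision have vanishing density. We have not determined whether the factor $\varphi(r)$ can be removed, or whether the same exponent occurs with equal prices and distance-based path loss.

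## Appendix: Proof of Lemma 1

For (a), each flip difference has mean zero by symmetry. Resampling the gains into one receiver changes the table, uniformly in the powers, by at most

$$\frac{\log(1+Sh)+\log(1+Sh')}{\mu_1K},$$

where $h,h'$ are the old and new direct gains. The Efron–Stein inequality bounds the variance by $O(1/K)$, uniformly in $\Psi$.

For the other parts, consider one group of $K$ receivers. It hears at most $8K$ interferers. Write $\langle\cdot\rangle$ for the average over its receivers $i$. High-moment bounds and a union bound show that, with probability tending to one, all interferers $j,j'$ satisfy

$$|\langle h_{ji}-1\rangle|\le K^{-1/3},\qquad\big|\langle(h_{ji}-1)(h_{j'i}-1)\rangle-\mathbb 1\{j=j'\}\big|\le K^{-1/3},$$

and $\max_ih_{ii}\le K^{1/10}$. We may also assume that the averages of any fixed finite list of integrable functions of $h_{ii}$ are within $o(1)$ of their means.

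Let the interferers have total power $t$, and put $I_i=\sum_jh_{ji}p_j$. Uniformly in their powers,

$$t/2\le\langle I_i\rangle\le2t,\qquad\langle(I_i-t)^2\rangle\le\min\{t,t^2\}+K^{-1/3}t^2.\tag{12}$$

This has two consequences.

1. If $t\ge\sqrt K$, Chebyshev's inequality shows that all but a fraction $8K^{-1/3}$ of the receivers have $I_i\ge t/2$. Hence $\langle\gamma_i\rangle=o(1)$.
2. Since $\langle I_i^2\rangle\le6t^2$, the Paley–Zygmund inequality shows that at least a fraction $1/96$ have $I_i\ge t/4$.

Also, a group whose own total power is at most $\sqrt K$ has $\langle\gamma_i\rangle=o(1)$. Choose $\theta\in(0,1/2)$ so that $4S\theta\le\eta\mu_1$ and $(1+2S)\theta\le\eta\mu_2/2$.

For (b), one group alone at full power gives $U_v=1+o(1)$. Let $x$ be a state that is not pure, and let $g$ be its group of largest total power. If that power is below $\sqrt K$, then $U_v(x)=o(1)$. Otherwise the other three groups earn $o(1)$, and one of two cases holds:

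- Group $g$ has total power below $(1-\theta)K$. Then at least a fraction $\theta/2$ of its links have $p_i\le1-\theta/2$.
- The other groups have total power above $\theta$. Then at least a fraction $1/96$ of its links have $I_i\ge\theta/4$.

In both cases at least a fraction $\kappa$ of its links have $\gamma_i\le(1-\kappa)Sh_{ii}$, where $\kappa>0$ depends only on $S$. Choose $h_0>0$ with $\Pr(h<h_0)\le\kappa/4$. At least a fraction $\kappa/2$ of the links then also have $h_{ii}\ge h_0$. Relative to its interference-free rate at full power, each of them loses at least

$$\log\frac{1+Sh_0}{1+(1-\kappa)Sh_0}>0.$$

Hence $U_v(x)\le1-2\Gamma+o(1)$ for some $\Gamma\in(0,1/2)$ depending only on $S$. This proves (b).

For (c), we always have $0\le W\le2+o(1)$. Take pure states with values $g,g'$. A probe group with $g\in A$ and $g'\in B$ hears total power at most $2\theta$. Each of its links loses at most $SI_i$, so by (12) its normalized rate is within $\eta+o(1)$ of one. Any other probe group hears total power at least $(1-\theta)K$ and earns $o(1)$. Exactly one of the two probe groups is of the first kind if the label is satisfied, and neither is otherwise.

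The smallest $Z\ge0$ for which the inequalities in (c) hold therefore tends to zero in probability. It is at most $1+(\mu_1K)^{-1}\sum_i\log(1+Sh_{ii})$, which is bounded in $L^4$. Thus $\mathbb EZ^2\to0$.

For (d), we always have $T_{v,g}\le1+o(1)$. If $x$ is pure with a value other than $g$, then $T_{v,g}=o(1)$. If it is pure with value $g$, concavity of $s/(1+s)$ gives

$$\frac{\gamma_i}{1+\gamma_i}\ge\frac{Sh_{ii}}{1+Sh_{ii}}-(1-p_i)-SI_i.$$

By (12), $T_{v,g}\ge1-(1+2S)\theta/\mu_2-o(1)\ge1-\eta$. ∎
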